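# An elementary convergence proof for a derivative-free descent method for nonsmooth variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Konnov, Panicucci and Passacantando showed that Fukushima's gap function method with exact line search converges for every finite-dimensional variational inequality with a strongly monotone, locally Lipschitz mapping. A short proof of this theorem is given which uses no derivatives, classical or generalized. The gap function is split into two nonnegative terms, and completing a square shows that it contracts along the search direction. Under the same assumptions, the argument also yields the existence of the solution and a linear rate of convergence.

**AMS Subject Classification:** 65K10, 47J20.

**Key Words and Phrases:** Variational inequality, locally Lipschitz mapping, gap function, exact line search, linear convergence.

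## 1 Introduction

Given a nonempty closed convex set $X\subseteq\mathbb R^n$ and a mapping $F:X\to\mathbb R^n$, we consider the variational inequality which asks for $x^*\in X$ satisfying

$$\langle F(x^*),z-x^*\rangle\ge 0\qquad\forall\,z\in X. \tag{1}$$

The book [4] covers its theory and applications. For smooth $F$, Fukushima [5] recast (1) as the minimization of a regularized gap function and gave a descent method whose direction is found by one projection. Konnov, Panicucci and Passacantando [8, Theorem 9] proved that this method, with exact line search, converges whenever $F$ is strongly monotone and locally Lipschitz.

Their proof rests on nonsmooth analysis. It combines Xu's formula [11] for the Clarke generalized gradient of the gap function with the description of strong monotonicity by generalized Jacobians. It then uses a characterization of stationary points, an existence theorem for (1), an error bound, the closedness of the line search map and Zangwill's convergence theorem. Generalized derivatives also underlie the analysis of Armijo-type steps by Konnov [6] and by Ng and Tan [10], and of adaptive steps by Konnov [7].

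Another approach is to show that the projection step is a contraction. Alshahrani [1] recently obtained linear rates for related gap function methods in this way. That argument requires the parameter of the projection step to be small in terms of the Lipschitz and monotonicity constants, and the theorem of [8] has no such restriction.

In this paper we prove the full theorem of [8] directly from the inequality that characterizes a projection. The main step, Proposition 2, bounds the gap function along the whole search segment by means of one fixed normal vector to $X$. It follows that the gap decreases geometrically, so the iterates form a Cauchy sequence, and their limit solves (1). None of the results listed above is needed.

The two ingredients of Proposition 2 are classical. The bound by a normal vector is an instance of weak duality, and descriptions of gap functions by conjugate duality are found in Auchmuty [3], Larsson and Patriksson [9], and Altangerel, Boţ and Wanka [2]. The factor $1-2\mu t+L^2t^2$ comes from Zarantonello's contraction argument [12]. Our contribution is to combine them, so that the contraction acts on the gap, which is the quantity the line search controls.

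## 2 Preliminaries

We work under the following assumptions.

**(A1)** *$X$ is a nonempty closed convex subset of $\mathbb R^n$.*

**(A2)** *$F:X\to\mathbb R^n$ is locally Lipschitz on $X$.*

**(A3)** *There is $\tau>0$ such that $\langle F(x)-F(z),x-z\rangle\ge\tau\|x-z\|^2$ for all $x,z\in X$.*

Here $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. In [8], conditions (A2) and (A3) are imposed on an open convex set containing $X$. We need them only on $X$.

The method depends on an arbitrary symmetric positive definite matrix $G$, which we fix and absorb into the notation:

$$(a,b)=\langle a,Gb\rangle,\qquad |a|=\sqrt{(a,a)},\qquad H=G^{-1}F.$$

Then $(H(x),a)=\langle F(x),a\rangle$, the mapping $H$ is locally Lipschitz, and

$$(H(x)-H(z),x-z)\ge\mu\,|x-z|^2\qquad\forall\,x,z\in X, \tag{2}$$

where $\mu=\min\{1,\tau/\lambda_{\max}(G)\}$ and $\lambda_{\max}(G)$ is the largest eigenvalue of $G$.

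Let $\Pi(w)$ be the point of $X$ nearest to $w$ in the norm $|\cdot|$. It satisfies the usual projection inequality

$$(w-\Pi(w),z-\Pi(w))\le 0\qquad\forall\,z\in X. \tag{3}$$

## 3 Gap functions

Fukushima's gap function [5] is defined for $x\in X$ by

$$\varphi(x)=\max_{z\in X}\Big\{(H(x),x-z)-\tfrac12|x-z|^2\Big\}.$$

The expression in braces equals $\frac12|H(x)|^2-\frac12|x-H(x)-z|^2$. Hence the maximum is attained at

$$y(x)=\Pi(x-H(x)),$$

and $\varphi$ is continuous, because $H$ and the distance to $X$ are continuous. To each $x\in X$ we attach

$$d=y(x)-x,\qquad v=-H(x)-d,\qquad p=(v,d). \tag{4}$$

Thus $d$ is the search direction and $v$ is a normal vector to $X$ at $y(x)$. The next proposition puts familiar facts (compare [8, Propositions 2 and 3]) in the form we need.

**Proposition 1.** (Splitting of the gap) *Assume (A1) and let $x\in X$. Then*

$$(H(x)+d,\,x-z)=(v,z-x)\le p\qquad\forall\,z\in X, \tag{5}$$

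*and*

$$\varphi(x)=\tfrac12|d|^2+p,\qquad p\ge0. \tag{6}$$

*Proof.* For $w=x-H(x)$, inequality (3) reads $(v,z-x-d)\le0$, which is (5). Taking $z=x$ gives $p\ge0$. Finally,

$$\varphi(x)=-(H(x),d)-\tfrac12|d|^2=(v+d,d)-\tfrac12|d|^2=\tfrac12|d|^2+p.\qquad\square$$

## 4 A descent method

We first estimate $\varphi$ on the segment $[x,y(x)]$, which lies in $X$ by convexity. Each of the two terms in (6) acquires its own factor.

**Proposition 2.** (Descent estimate) *Assume (A1)–(A3), let $x\in X$, and let $L$ be a Lipschitz constant of $H$ on $[x,y(x)]$ in the norm $|\cdot|$. Then*

$$\varphi(x+td)\le(1-2\mu t+L^2t^2)\,\tfrac12|d|^2+(1-t)\,p\qquad\forall\,t\in(0,1]. \tag{7}$$

*Proof.* Put $u=x+td$, and keep the quantities $d,v,p$ attached to $x$. For every $z\in X$,

$$
\begin{aligned}
(H(u),u-z)-\tfrac12|u-z|^2
&=\Big[(H(u)+v,u-z)-\tfrac12|u-z|^2\Big]+(v,z-x)-tp\\
&\le\tfrac12|H(u)+v|^2+(1-t)\,p,
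\end{aligned}
$$

by the inequality $(a,b)-\frac12|b|^2\le\frac12|a|^2$ and by (5). The last line does not depend on $z$, so it bounds $\varphi(u)$.

Now $H(u)+v=\Delta-d$, where $\Delta=H(u)-H(x)$. We have $|\Delta|\le Lt|d|$, and $(\Delta,d)\ge\mu t|d|^2$ by (2). Therefore

$$|H(u)+v|^2=|d|^2-2(\Delta,d)+|\Delta|^2\le(1-2\mu t+L^2t^2)\,|d|^2.\qquad\square$$

The method studied in [5] and [8] is the following.

**Descent algorithm**

*Step 0.* Take any $x^0\in X$ and put $k=0$.

*Step 1.* Compute $d^k=\Pi\big(x^k-G^{-1}F(x^k)\big)-x^k$. Stop if $d^k=0$.

*Step 2.* Take any

$$t_k\in\arg\min_{t\in[0,1]}\varphi(x^k+td^k), \tag{8}$$

put $x^{k+1}=x^k+t_kd^k$, increase $k$ by one and return to Step 1.

The iterates stay in $X$, and the minimum in (8) exists because $\varphi$ is continuous.

**Theorem 3.** (Global convergence) *Assume (A1)–(A3). Then problem (1) has a unique solution $x^*$. For every symmetric positive definite $G$ and every $x^0\in X$, the descent algorithm either stops at $x^*$ after finitely many iterations or produces an infinite sequence converging to $x^*$. In the second case there is $q\in(0,1)$ such that, for all $k$,*

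$$\varphi(x^{k+1})\le q\,\varphi(x^k),\qquad |x^k-x^*|\le\frac{\sqrt{2\varphi(x^0)}}{1-\sqrt q}\;q^{k/2}. \tag{9}$$

*Proof.* There is at most one solution: if $x^*$ and $x'$ both solve (1), then (2) gives

$$\mu|x^*-x'|^2\le(H(x^*),x^*-x')+(H(x'),x'-x^*)\le0.$$

Let $p_k$ be the number $p$ attached to $x^k$ by (4). Inequality (5) becomes

$$(H(x^k)+d^k,\,x^k-z)\le p_k\qquad\forall\,z\in X. \tag{10}$$

If $d^k=0$, then $p_k=0$, and (10) says that $x^k$ solves (1). Suppose from now on that the algorithm never stops.

*The iterates are bounded.* Since $t=0$ is allowed in (8), we have $\varphi(x^k)\le\varphi(x^0)$. Hence $\{d^k\}$ and $\{p_k\}$ are bounded, by (6). From (2), and from (10) with $z=x^0$,

$$\mu|x^k-x^0|^2\le(H(x^k)-H(x^0),x^k-x^0)\le p_k+\big(|d^k|+|H(x^0)|\big)\,|x^k-x^0|.$$

So $\{x^k\}$ is bounded too, and all the segments $[x^k,x^k+d^k]$ lie in one compact subset of $X$. Being locally Lipschitz, $H$ has a Lipschitz constant $L>1$ on this compact set.

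*The gap contracts.* Put $t=\mu/L^2$ and $q=1-\mu^2/L^2$. As $0<\mu\le1<L$, both numbers lie in $(0,1)$, and

$$1-2\mu t+L^2t^2=q,\qquad 1-t\le q.$$

Thus (8), (7) and (6) give

$$\varphi(x^{k+1})\le\varphi(x^k+td^k)\le q\,\big(\tfrac12|d^k|^2+p_k\big)=q\,\varphi(x^k).$$

*The iterates converge to a solution.* By (6), we now have $p_k\to0$ and

$$|x^{k+1}-x^k|\le|d^k|\le\sqrt{2\varphi(x^0)}\;q^{k/2}.$$

Summing the geometric series shows that $\{x^k\}$ converges to a point $x^*$ of the closed set $X$, and that (9) holds. Letting $k\to\infty$ in (10) yields $(H(x^*),x^*-z)\le0$ for every $z\in X$, which is (1). $\square$

The proof also covers approximate line searches. Fix $\theta\in(0,1]$, and suppose that each $t_k\in[0,1]$ achieves at least the fraction $\theta$ of the decrease of $\varphi$ given by (8). The values $\varphi(x^k)$ are still nonincreasing, so the same argument applies with $1-\theta\mu^2/L^2$ as the contraction factor.
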